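# Sharp Width Bounds for Two-Layer Networks of Random ReLUs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number $W$ of independent random ReLU features needed to approximate $L$-Lipschitz functions on $[-1,1]^d$ to $L_2$ error $\epsilon$. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis determined $\log W$ up to constant factors. We find the constants: unless $L/\epsilon$ is of order $\sqrt d$, the width equals the number of nonnegative integer vectors of length at most $2L/(\pi\epsilon)$, up to a dimension-free factor and an arbitrarily small relative change in $\epsilon$. In particular,
$$W=\Theta\big(d^{\lfloor 4L^2/(\pi^2\epsilon^2)\rfloor}\big)$$
whenever $4L^2/(\pi^2\epsilon^2)$ is fixed and not an integer. The upper-bounds use Fourier analysis and a sampling inequality with no logarithmic loss. The lower-bounds use Gaussian comparison to build Lipschitz functions that are asymptotically as hard to approximate as Laplace eigenfunctions.

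## 1 Introduction

### 1.1 Background and motivation

In a depth-2 random bottom layer (RBL) ReLU network, the hidden units are sampled independently, without looking at the target. Only the output weights are fitted. Let $W_\delta$ be the smallest width at which some sampling distribution $\epsilon$-approximates each $L$-Lipschitz target with probability $1-\delta$ (see Section 2.2). Write
$$Q_t:=\#\{K\in\mathbb Z^d:|K|\le t\},\qquad N_t:=\#\{K\in\mathbb N^d:|K|\le t\},$$
where $|\cdot|$ is the Euclidean norm and $0\in\mathbb N$. For $L/\epsilon\ge2$ and $\delta\le1/2$, the main theorems of Hsu et al. (2021) give
$$\tfrac14\,Q_{L/(18\epsilon)}\ \le\ W_\delta\ \le\ C\,d^2(L/\epsilon)^6\,Q_{2L/\epsilon}^2\,\ln(1/\delta).\tag{1}$$

The two radii differ by a factor of 36, and the larger count is squared. At fixed accuracy, (1) shows that the width is polynomial in $d$ but says little about the degree. For $L/\epsilon=10$ it places the width between a constant and $d^{802}$. We show that the answer is $\Theta(d^{40})$.

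### 1.2 Our results

Throughout the paper, $L/\epsilon\ge2$, $\delta\in(0,1/2]$, and
$$k:=\frac{2L}{\pi\epsilon}.$$

**Theorem 1 (Minimum width for $L$-Lipschitz functions).** *For each $\eta\in(0,1/2]$ there is a constant $C_\eta$, depending only on $\eta$, with the following properties. If $k\le\sqrt d/C_\eta$ or $k\ge C_\eta\sqrt d$, then*
$$C_\eta^{-1}\,N_{(1-\eta)k}\ \le\ W_\delta\ \le\ C_\eta\,N_{(1+\eta)k}\,\ln(1/\delta).\tag{2}$$
*With no condition relating $k$ and $d$,*
$$C_\eta^{-1}\,Q_{(1-\eta)k/2}\ \le\ W_\delta\ \le\ C_\eta\,k^8\,Q_{(1+\eta)k}\,\ln(1/\delta).\tag{3}$$

**Corollary 2.** *Fix $\delta$.*

1. *If $k$ is fixed and $k^2\notin\mathbb Z$, then $W_\delta=\Theta(d^{\lfloor k^2\rfloor})$ as $d\to\infty$. This covers every rational $L/\epsilon$.*
2. *If $d$ is fixed, then $W_\delta=\Theta((L/\epsilon)^d)$ as $L/\epsilon\to\infty$.*
3. *If $d\to\infty$ and $k/\sqrt d\to\infty$, then $W_\delta^{1/d}=(1+o(1))\sqrt{2e/(\pi d)}\;L/\epsilon$.*

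| Regime | Lower-bound in (1) | Upper-bound in (1) | True order |
|---|---|---|---|
| $\lambda$ fixed, $4\lambda^2/\pi^2\notin\mathbb Z$ | $d^{\lfloor\lambda^2/324\rfloor}$ | $d^{2\lfloor4\lambda^2\rfloor+2}$ | $d^{\lfloor4\lambda^2/\pi^2\rfloor}$ |
| $d$ fixed | $\lambda^d$ | $\lambda^{2d+6}$ | $\lambda^d$ |

*Table 1: Minimum width up to constant factors, with $\lambda=L/\epsilon$.*

**Discussion.** The count $N_k$ is the number of Neumann eigenvalues of the cube that are at most $(L/\epsilon)^2$. These eigenvalues govern approximation by the best possible linear spaces when the gradient is bounded by $L$ only in mean square. So (2) says that bounding the gradient everywhere makes the problem essentially no easier, and that using random ReLUs makes it essentially no harder.

The lower-bounds hold for arbitrary random features. They also extend to fully trained networks with unrestricted weights (Theorem 10). In the setting of Corollary 2(1), a ReLU architecture of any fixed depth needs $\Omega(d^{\lfloor k^2\rfloor}/\log d)$ parameters.

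Two cases remain open. When $k\asymp\sqrt d$ we have only (3), whose radii differ by a factor of about 2. When $k^2$ is a fixed integer, we locate the exponent of $d$ only between $k^2-1$ and $k^2$.

### 1.3 Our techniques

**Upper-bounds.** We keep the plan of Hsu et al.: discard high frequencies, write what remains as a mixture of ReLUs, and sample. For small $k$, the exact frequency cutoff and a second-moment estimate suffice. For large $k$, their lattice directions are too numerous, so we use uniformly random directions. This requires two further ingredients. One is a band-limited approximation supported essentially on a region of volume $(2+o(1))^d$. The other is a sampling inequality in which each new ReLU contributes variance only through the part that earlier ReLUs fail to approximate.

**Lower-bounds.** The natural hard functions are the eigenfunctions $\prod_{i\in A}\sqrt2\sin(\pi x_i/2)$, but their Lipschitz constants are exponential in $|A|$. We take a Gaussian combination of normalized versions of them, clip it, and pass to its largest minorant with a prescribed Lipschitz constant. The Sudakov–Fernique inequality shows that this changes the function very little, even when the prescribed constant is the root mean square gradient of the eigenfunctions. A dimension count finishes the proof.

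### 1.4 Related work

**Upper-bounds.** In fixed dimension, Liu, Mao and Xu (2025) obtain optimal Sobolev rates for well-distributed deterministic ReLU features, and lose a logarithm for independent ones. He and Tian (2026) remove the logarithm by combining deterministic neurons with random ones. These works anticipate the order in Corollary 2(2). Our contribution there is to attain it with independent features alone, and with the sharp exponential dependence on $d$.

Zhu and Ren (2027) determine the logarithm of the worst-case trained width over product distributions up to constant factors. They also record the classical cosine truncation bound in Lemma 5.

Our mixture representation is the Radon-transform one used by Ongie et al. (2020), Mao, Siegel and Xu (2024), and He and Tian. Lemma 8 combines the regularized error and leverage scores of Bach (2017) with a one-step residual analysis in the spirit of Chen, Epperly, Tropp and Webber (2022).

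**Lower-bounds.** The dimension count follows Barron (1993) and Hsu et al. The closest precedent for our construction is Bizeul and Klartag (2025), from whom we take the idea of regularizing a random multilinear polynomial. For isotropic log-concave product measures and $\epsilon>d^{-1/4}$, they show that 1-Lipschitz functions have metric entropy at least of order $\binom{d}{\lfloor c/\epsilon\rfloor^2}$, for an unspecified $c>0$. Our regularization loses only a factor $1+o(1)$, which is what identifies the exponent. Its degree-one case is related to the derivation of Poincaré inequalities from dimension-free concentration by Gozlan, Roberto and Samson (2015). Passing to trained networks through combinatorial dimension bounds is standard; see Yarotsky (2017).

## 2 Preliminaries

### 2.1 Notations

Let $I=[-1,1]^d$, and let $\mu$ be the uniform probability measure on $I$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L_2(\mu)$. Let $\sigma(z)=z_+=\max(z,0)$. The centered ball of radius $R$ is $B_R$. The volume $v_d$ of $B_1$ satisfies
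$$(4/d)^{d/2}\le v_d\le(2\pi e/d)^{d/2}.$$
Constants $C$ are absolute, and $C_\eta,c_\eta>0$ depend only on $\eta$. They may change from line to line.

For $F\in L_2(\mathbb R^d)$, put $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$ and $d\nu_F=(4\pi)^{-d}|\hat F|^2d\xi$. By Plancherel,
$$\nu_F(\mathbb R^d)=2^{-d}\int_{\mathbb R^d}F^2\ \ge\ \|F\|^2.$$
We call a real function $F$ *band-limited* if $\hat F$ is bounded and compactly supported. Finally, $[\xi]:=\max(1,|\xi|)$.

### 2.2 Random bottom layer neural network approximation

We use the model of Hsu et al. A *symmetric ReLU parameter distribution* $\mathcal D$ draws a bias $b\in\mathbb R$ and, independently, a unit vector $w$ whose law is invariant under coordinate permutations. The resulting feature is $\phi(x)=\sigma(w\cdot x-b)$. Let $V_r$ be the span of $r$ independent features.

**Definition 3 (Minimum width).** Let $\operatorname{MinWidth}(f,\mathcal D)$ be the least $r\ge1$ with $\Pr[\operatorname{dist}(f,V_r)\le\epsilon]\ge1-\delta$. Let $\mathcal F_L$ consist of the $L$-Lipschitz $f:I\to\mathbb R$ with $|\int f\,d\mu|\le L$. Set
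$$W_\delta:=\inf_{\mathcal D}\ \sup_{f\in\mathcal F_L}\operatorname{MinWidth}(f,\mathcal D).$$

Applying Markov's inequality to independent batches of $r$ features shows that, for any $F$ and $\gamma>0$,
$$\|f-F\|\le\epsilon-\gamma\ \text{ and }\ \mathbb E\operatorname{dist}(F,V_r)^2\le\frac{\gamma^2}2\quad\Longrightarrow\quad\operatorname{MinWidth}(f,\mathcal D)\le r\lceil\log_2(1/\delta)\rceil.\tag{4}$$

## 3 Upper-bounds for Lipschitz functions

We use two symmetric ReLU parameter distributions.

- Under $\mathcal D_\kappa$, for $\kappa\ge1$, we take $w=K/|K|$ with $K$ uniform on $\{K\in\mathbb Z^d:0<|K|\le\kappa\}$, and $b$ uniform on $[-2\kappa,2\kappa]$.
- Under $\mathcal D_{\rm sph}$, we take $w$ uniform on the sphere and $b$ uniform on $[-2\sqrt d,2\sqrt d]$. This distribution does not depend on $L$ or $\epsilon$.

**Theorem 4 (Upper-bounds).** *Let $\eta\in(0,1]$ and $f\in\mathcal F_L$.*

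*(a) With $\kappa=(1+\eta)k$, we have $\operatorname{MinWidth}(f,\mathcal D_\kappa)\le C\eta^{-2}k^8Q_\kappa\ln(1/\delta)$.*

*(b) If $k\ge C_\eta\sqrt d$, then $\operatorname{MinWidth}(f,\mathcal D_{\rm sph})\le C_\eta\,v_d\,((1+\eta)k/2)^d\ln(1/\delta)$.*

Sections 3.1 and 3.2 give the lemmas, and Section 3.3 combines them. Lemmas 6, 7 and 9 are proved in Appendix B.

### 3.1 Approximating Lipschitz functions with low-frequency functions

Extend $f\in\mathcal F_L$ to $\tilde f$ on $\mathbb R^d$ by repeated reflection in the faces of $I$. Then $\tilde f$ is $L$-Lipschitz, has period 4 in each variable, and satisfies $|\tilde f|\le3L\sqrt d$. By Parseval,
$$\tilde f(x)=\sum_{K\in\mathbb Z^d}c_Ke^{i\pi K\cdot x/2},\qquad|c_0|\le L,\qquad\frac{\pi^2}4\sum_K|K|^2|c_K|^2\le L^2.\tag{5}$$

**Lemma 5.** *Let $\tau:\mathbb R^d\to[0,1]$ be radial and equal to $1$ on $B_\Omega$. Then $P=\sum_K\tau(\pi K/2)c_Ke^{i\pi K\cdot x/2}$ satisfies $\|f-P\|\le L/\Omega$.*

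**Proof.** Both $\tilde f$ and $P$ are invariant under the reflections $x_i\mapsto2-x_i$. So $\tilde f-P$ has the same mean square on $I$ as on the period cell $[-1,3]^d$. By (5), the latter is at most $L^2/\Omega^2$. ∎

For part (b) we need an approximation that is square integrable on $\mathbb R^d$.

**Lemma 6.** *Let $\eta\in(0,1]$, $\Omega\ge C\eta^{-8}\sqrt d$ and $f\in\mathcal F_L$. There is a band-limited $F$, with $\hat F$ supported in $B_{(1+2\eta)\Omega}$, such that*
$$\|f-F\|\le\Big(1+\frac\eta4\Big)\frac L\Omega,\qquad\int[\xi]^2d\nu_F\le25\,d\,\eta^{-4}e^{3\eta d}L^2.$$

### 3.2 Approximating low-frequency functions with RBL ReLU nets

The first lemma is a mean-square version of the ridge representation of Hsu et al.

**Lemma 7.** *Let $a\ge1$, let $u\in C^2([-a,a])$, and let $b$ be uniform on $[-2a,2a]$. There is an explicit function $h$, linear in $u$, such that $u(z)=\mathbb E[h(b)\sigma(z-b)]$ for $|z|\le a$ and*
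$$\mathbb Eh^2\le Ca\int_{-a}^a(u^2+u'^2+u''^2).$$

Next, let $\phi_\omega$ be any bounded random feature, indexed by a random parameter $\omega$. Define $\mathcal E_0(f)=\|f\|^2$ and, for $t>0$,
$$\mathcal E_t(f)=\inf_h\Big\{\big\|f-\mathbb E[h(\omega)\phi_\omega]\big\|^2+t^{-1}\mathbb Eh^2\Big\}.$$
This is the squared distance from $(f,0)$ to a linear subspace of a product Hilbert space. Hence $\mathcal E_t$ is a nonnegative quadratic form. It is nonincreasing in $t$.

Say that $r$ features *reach level $t$* if $\mathbb E\operatorname{dist}(f,V_r)^2\le\mathcal E_t(f)$ for all $f\in L_2(\mu)$. Zero features reach level 0.

**Lemma 8 (Adding one feature).** *If $r$ features reach level $t$ and $\mathcal E_t(\phi_\omega)\le\ell$ for all $\omega$, then $r+1$ features reach level $t+1/\ell$.*

**Proof.** Fix $f$ and $h$. Let $\omega$ be the parameter of the new feature, and put $\theta=1/(1+t\ell)$. Conditionally on $\omega$, apply the hypothesis to $f-\theta h(\omega)\phi_\omega$. The bias–variance decomposition for the form $\mathcal E_t$ then gives
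$$\mathbb E\operatorname{dist}(f,V_{r+1})^2\le\mathbb E\,\mathcal E_t\big(f-\theta h(\omega)\phi_\omega\big)\le\mathcal E_t\big(f-\theta\,\mathbb E[h\phi]\big)+\theta^2\ell\,\mathbb Eh^2.$$
Use $(1-\theta)h$ in the infimum defining the first term. The right side is then at most
$$\|f-\mathbb E[h\phi]\|^2+\Big(\frac{(1-\theta)^2}t+\theta^2\ell\Big)\mathbb Eh^2=\|f-\mathbb E[h\phi]\|^2+\frac{\mathbb Eh^2}{t+1/\ell}.$$
When $t=0$ we have $\theta=1$, and the term $(1-\theta)^2/t$ is absent. Take the infimum over $h$. ∎

Under $\mathcal D_{\rm sph}$, the quantity $\mathcal E_t(\phi)$ decays as $t$ grows, so later features raise the level faster. This yields the following bound.

**Lemma 9.** *Let $s\ge2\sqrt d$. There is $r\le Cd^Cv_d(s/\pi)^d$ such that, under $\mathcal D_{\rm sph}$, every band-limited $F$ satisfies*
$$\mathbb E\operatorname{dist}(F,V_r)^2\le s^{-(d+3)}\int[\xi]^{d+3}d\nu_F.$$

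### 3.3 Proof of Theorem 4

Put $\Omega=(1+\eta)L/\epsilon$ and $\gamma=\eta\epsilon/4$.

**(a)** Let $P$ be the part of the series (5) with $|K|\le\kappa$. Since $\pi\kappa/2=\Omega$, Lemma 5 gives $\|f-P\|\le\epsilon/(1+\eta)\le\epsilon-\gamma$.

For $0<|K|\le\kappa$, let $w_K=K/|K|$ and $u_K(z)=\operatorname{Re}(c_Ke^{i\pi|K|z/2})$. Add $c_0$ to one of these functions, which is possible because $\kappa>1$. Then $P(x)=\sum_Ku_K(w_K\cdot x)$.

Each $w_K$ has at most $\kappa^2$ nonzero entries, so $|w_K\cdot x|\le\kappa$ on $I$. Lemma 7 with $a=\kappa$ gives weights $h_K$ with
$$\sum_K\mathbb Eh_K^2\le C\kappa^2\Big(c_0^2+\sum_{|K|\le\kappa}|K|^4|c_K|^2\Big)\le C\kappa^4L^2.$$
Take $\omega=(K,b)$ and $h(K,b)=(Q_\kappa-1)h_K(b)$. Then $P=\mathbb E[h\phi]$ on $I$, and $\mathbb Eh^2\le CQ_\kappa\kappa^4L^2$.

Every feature has $\|\phi\|\le3\kappa$, so by Lemma 8, $r$ features reach level $r/(9\kappa^2)$. Hence
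$$\mathbb E\operatorname{dist}(P,V_r)^2\le CQ_\kappa\kappa^6L^2/r.$$
This is at most $\gamma^2/2$ for $r=\lceil C\eta^{-2}k^8Q_\kappa\rceil$, and (4) applies.

**(b)** Take $F$ from Lemma 6, so that $\|f-F\|\le\frac{1+\eta/4}{1+\eta}\,\epsilon\le\epsilon-\gamma$. Set
$$\Omega'=(1+2\eta)\Omega,\qquad s=e^{3\eta}(800\,d\,\eta^{-6})^{1/d}\,\Omega'.$$
On the support of $\nu_F$ we have $[\xi]\le\Omega'$. Lemma 9 therefore gives
$$\mathbb E\operatorname{dist}(F,V_r)^2\le\Omega^{-2}(\Omega'/s)^d\int[\xi]^2d\nu_F\le\frac{\eta^2L^2}{32\,\Omega^2}\le\frac{\gamma^2}2$$
for some
$$r\le Cd^C\eta^{-6}v_d(e^{6\eta}k/2)^d\le C_\eta v_d(e^{7\eta}k/2)^d.$$
Apply (4), and replace $\eta$ by $\frac17\ln(1+\eta)$. ∎

## 4 Lower-bounds for Lipschitz functions

**Theorem 10 (Lower-bounds).** *For each $\eta\in(0,1/2]$ there is $n_0$ with the following property. Suppose that either*

*(a) $m$ is an integer with $1\le m\le(1-\eta)^2k^2$ and $\lfloor d/m\rfloor\ge n_0$, and $S=\lfloor d/m\rfloor^m$; or*

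*(b) $d\ge n_0$ and $S=Q_{(1-\eta)k/2}$.*

*Then:*

1. *Let $1\le r\le\eta^2S/512$, and let $V\subset L_2(\mu)$ be any random subspace of dimension at most $r$. Some $f\in\mathcal F_L$ has $\Pr[\operatorname{dist}(f,V)\le\epsilon]\le1/4$. In particular, $W_\delta\ge\eta^2S/512$.*
2. *Consider a ReLU architecture with $p\ge2$ trainable weights and biases, $\ell$ layers, and an affine output unit. If it can $\epsilon$-approximate every $f\in\mathcal F_L$, then $p\,\ell\ln p\ge c_\eta S$.*

The hard functions come from Borel maps $\Phi:I\to\mathbb R^S$ satisfying
$$|\Phi(x)|=1\ \text{ for all }x,\qquad\int\Phi\Phi^\top d\mu=\mathrm{Id}/S.\tag{6}$$
Each map is paired with a slope $\Lambda$.

**The block family.** Let $n=\lfloor d/m\rfloor$, and choose disjoint blocks $A_1,\dots,A_m$ of $n$ coordinates each. Define
$$s_j(x)=\big(\sin(\pi x_i/2)\big)_{i\in A_j},\qquad u_j=\frac{s_j}{|s_j|},\qquad\Phi=u_1\otimes\dots\otimes u_m,\qquad\Lambda=\frac{\pi\sqrt m}2.$$
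Where $s_j=0$, let $u_j$ be a fixed unit vector. Sign and permutation symmetry give $\int u_ju_j^\top d\mu=\mathrm{Id}/n$. The blocks are independent, so (6) holds with $S=n^m$.

**The periodic family.** For $\kappa>0$, define
$$\Phi(x)=Q_\kappa^{-1/2}\big(\cos(\pi K\cdot x)+\sin(\pi K\cdot x)\big)_{K\in\mathbb Z^d,\,|K|\le\kappa},\qquad\Lambda=\pi\kappa.$$
The functions in parentheses are orthonormal, and the squares of those indexed by $K$ and $-K$ sum to 2. So (6) holds with $S=Q_\kappa$.

For either family, let $G$ be a standard Gaussian vector in $\mathbb R^S$, and let $T$ denote clipping to $[-M,M]$. Define
$$Z(x)=G\cdot\Phi(x),\qquad H(x)=\inf_{y\in I}\big\{TZ(y)+\Lambda|x-y|\big\}.\tag{7}$$
The second formula is McShane's. For every $G$, the function $H$ is $\Lambda$-Lipschitz and $-M\le H\le TZ\le M$. The key step, proved in Appendix C, is that $H$ is close to $Z$.

**Lemma 11.** *For each $\zeta>0$ there are $M$ and $n_0$ such that $\mathbb E\|Z-H\|\le\zeta$ for every block family with $n\ge n_0$ and every periodic family with $d\ge n_0$. The choices do not depend on $m$ or $\kappa$.*

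**Proof of Theorem 10.** Use the block family in case (a), and the periodic family with $\kappa=(1-\eta)k/2$ in case (b). In both cases $\Lambda\le(1-\eta)L/\epsilon$. Apply Lemma 11 with $\zeta=\eta/8$, and put
$$f_G=\frac L\Lambda\Big(H-\int H\,d\mu\Big)\in\mathcal F_L.$$
By (6), $\|Z\|^2=|G|^2/S$, so $\mathbb E\big|1-\|Z\|\big|\le\sqrt{2/S}$. By (6) and Bessel's inequality, $\langle Z,e\rangle$ is a centered Gaussian of variance at most $1/S$ for each unit vector $e\in L_2(\mu)$.

*Part 1.* Take $G$ independent of $V$. Let $\Pi$ be the orthogonal projection onto $V'=V+\operatorname{Span}(1)$, and set
$$\Delta=\big|1-\|Z\|\big|+\|\Pi Z\|+\|Z-H\|.$$
Then $\operatorname{dist}(H,V')\ge1-\Delta$, and
$$\mathbb E\Delta\le\sqrt{2/S}+\sqrt{(r+1)/S}+\eta/8\le\eta/4.$$
Fix a value of $G$ with $\mathbb E_V\Delta\le\eta/4$. With probability at least $3/4$ over $V$, we have $\Delta<\eta$. On that event,
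$$\operatorname{dist}(f_G,V)\ge\frac L\Lambda\operatorname{dist}(H,V')>\frac L\Lambda(1-\eta)\ge\epsilon.$$

*Part 2.* We use two published results.

- The functions computed by the architecture have pseudo-dimension at most $Cp\ell\ln p$ (Bartlett et al., 2019).
- A $[0,1]$-valued class of pseudo-dimension $q$ has an $L_1(\mu)$ cover of radius $\gamma\in(0,1)$ and size at most $e(q+1)(2e/\gamma)^q$ (Haussler, 1995).

Clipping to $[-M,M]$ does not increase pseudo-dimension, and $\|g-g'\|^2\le2M\|g-g'\|_{L_1(\mu)}$ for clipped functions. So the clipped networks have an $L_2(\mu)$ cover $g_1,\dots,g_J$ of radius $\eta/8$, with $\ln(2J)\le C_\eta p\ell\ln p$.

The architecture is closed under scaling and under adding constants. Since it $\epsilon$-approximates $f_G$, it approximates $H$ to error $1-\eta$. Clipping does not increase this error, because $|H|\le M$. Choose unit vectors $e_j$ with $g_j\in\operatorname{Span}(e_j)$. For every $G$,
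$$1-\frac{7\eta}8\ \ge\ \min_j\|H-g_j\|\ \ge\ \|Z\|-\max_j|\langle Z,e_j\rangle|-\|Z-H\|.$$
Taking expectations gives $3\eta/4\le\sqrt{2/S}+\sqrt{2\ln(2J)/S}$. Thus $S\le C_\eta p\ell\ln p$. ∎

## References

- F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- P. Bizeul, B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- S. Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. arXiv preprint.
- Y. Chen, E. Epperly, J. Tropp, R. Webber (2022). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
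- N. Gozlan, C. Roberto, P.-M. Samson (2015). From dimension free concentration to the Poincaré inequality. *Calc. Var. PDE* 52.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- J. He, Z. Tian (2026). Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795.
- D. Hsu, C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis (2021). On the approximation power of two-layer networks of random ReLUs. *COLT*.
- X. Liu, T. Mao, J. Xu (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.
- T. Mao, J. Siegel, J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
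- G. Ongie, R. Willett, D. Soudry, N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- E. Stein, G. Weiss (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton.
- R. Vitale (2000). Some comparisons for Gaussian processes. *Proc. AMS* 128.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Z. Zhu, J. Ren (2027). Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

## Appendix A. Lattice counts and the proof of Theorem 1

**Proof of (3).** The upper-bound is Theorem 4(a). For $d\ge n_0$, the lower-bound is case (b) of Theorem 10. For $d<n_0$, the count $Q_t$ is within a factor $C_\eta$ of $(1+t)^d$, so the lower-bound in (1) suffices.

**Proof of (2) for $k\ge C_\eta\sqrt d$.** Attaching a unit cube to each lattice point gives, for $t\ge\sqrt d/2$,
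$$v_d(t/2)^d\le N_t\le v_d\big((t+\sqrt d)/2\big)^d,\qquad Q_t\ge v_d\big(t-\sqrt d/2\big)^d.\tag{8}$$
The upper-bound now follows from Theorem 4(b). If $\eta k\ge4\sqrt d$, then (8) gives $Q_{(1-\eta/2)k/2}\ge N_{(1-\eta)k}$. So the lower-bound follows from (3) with $\eta/2$ in place of $\eta$.

**Proof of (2) for $k\le\sqrt d/C_\eta$.** For integers $0\le j\le d$,
$$N_{\sqrt{j+1}}\ge\frac{d-j}{j+1}\,N_{\sqrt j}.$$
Indeed, a vector with $|K|^2\le j$ has at least $d-j$ zero entries that can be changed to 1, and each resulting vector arises at most $j+1$ times.

Fix $0<a<b\le3$ and $\Gamma\ge1$. There are at least $(b-a)k^2-1$ integer steps from $\lfloor ak^2\rfloor$ to $\lfloor bk^2\rfloor$. If $d/k^2$ is large enough in terms of $a,b,\Gamma$, each step multiplies the count by at least $\Gamma^{1/(b-a)}$. Hence
$$\Gamma^{k^2}N_{\sqrt a\,k}\le\Gamma^{1/(b-a)}N_{\sqrt b\,k}.\tag{9}$$

Counting signs gives $Q_t\le2^{t^2}N_t$, and $k^8\le C^{k^2}$. So Theorem 4(a) with $\eta/2$ yields
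$$W_\delta\le C_\eta\,C^{k^2}N_{(1+\eta/2)k}\ln(1/\delta),$$
and (9) gives the upper-bound.

For the lower-bound, let $m=\lfloor(1-\eta/2)^2k^2\rfloor$. If $m=0$, then $N_{(1-\eta)k}=1$ and there is nothing to prove. Otherwise,
$$N_{(1-\eta/2)k}=N_{\sqrt m}\le\binom{d+m}m\le\big(9\lfloor d/m\rfloor\big)^m.$$
Case (a) of Theorem 10 with $\eta/2$ gives $W_\delta\ge c_\eta9^{-k^2}N_{(1-\eta/2)k}$, and (9) completes the proof. ∎

**Proof of Corollary 2.** For part 1, let $m=\lfloor k^2\rfloor$ and choose $\eta$ so small that $N_{(1-\eta)k}=N_{(1+\eta)k}=N_{\sqrt m}$. This count lies between $\binom dm$ and $\binom{d+m}m$. Parts 2 and 3 follow from (2) and (8). For part 3, use $v_d^{1/d}\sim\sqrt{2\pi e/d}$ and then let $\eta\to0$. ∎

## Appendix B. Supporting lemmas for upper-bounds

### B.1 Proof of Lemma 6

Let $R=\eta^2\sqrt d$, and let $\chi(x)=\big(1-R^{-1}\inf_{y\in I+B_R}|x-y|\big)_+$. Let $\beta$ be the probability density proportional to $(1-|\xi|^2/(\eta\Omega)^2)_+^{5d/2}$, and put
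$$\tau=\mathbf 1_{B_{(1+\eta)\Omega}}*\beta.$$
Then $\tau$ is radial, takes values in $[0,1]$, equals 1 on $B_\Omega$, and vanishes outside $B_{(1+2\eta)\Omega}$. Let $\psi$ be its inverse Fourier transform, and define
$$F=\psi*(\chi\tilde f).$$
This function is band-limited, with the required support.

*The norm.* On the support of $\chi$, we have $\sum_i(|x_i|-1)_+\le2R\sqrt d=2\eta^2d$. The volume of the support is therefore at most
$$\int\exp\Big(2\eta d-\eta^{-1}\sum_i(|x_i|-1)_+\Big)dx=e^{2\eta d}(2+2\eta)^d\le2^de^{3\eta d}.$$
Also $|\chi\tilde f|\le3L\sqrt d$ and $|\nabla(\chi\tilde f)|\le4L/\eta^2$. Since $|\tau|\le1$ and $[\xi]^2\le1+|\xi|^2$, Plancherel gives the stated bound on $\int[\xi]^2d\nu_F$.

*The error.* The Bochner–Riesz formula (Stein and Weiss, 1971, Chapter IV) states that
$$\int\beta(\xi)e^{i\xi\cdot x}d\xi=(3d)!\,(2/t)^{3d}J_{3d}(t),\qquad t=\eta\Omega|x|,$$
where the Bessel function satisfies $|J_{3d}|\le1$. Therefore
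$$|\psi(x)|\le v_d\Omega^d\Big(\frac{6d}{\eta\Omega|x|}\Big)^{3d}.$$
Put $z=\Omega/\sqrt d$. Integrating in polar coordinates,
$$\int_{|x|>R}|\psi|\le v_d^2(\Omega R)^d\Big(\frac{6d}{\eta\Omega R}\Big)^{3d}\le y^d,\qquad y:=4000\,\eta^{-7}z^{-2}.$$
The hypothesis $z\ge C\eta^{-8}$ ensures that $y\le1/2$ and $12zy\le\eta$. In particular, $dy^d\le y$. Since $\chi=1$ on $I+B_R$, on $I$ we have
$$|F-\psi*\tilde f|\le3L\sqrt d\,y^d=\frac{3zL}\Omega\,dy^d\le\frac{\eta L}{4\Omega}.$$
Finally, $\psi*\tilde f$ is the function $P$ of Lemma 5, so it is within $L/\Omega$ of $f$. ∎

### B.2 Proof of Lemma 7

Define $q=u''$ on $[-a,a]$ and $q=0$ on $(a,2a]$. For $0<t\le1$, define
$$q(-a-at)=\frac{u'(-a)}a(4-6t)+\frac{u(-a)}{a^2}(12t-6).$$
For $|z|\le a$, direct integration gives
$$\int_{-2a}^{-a}q(b)\sigma(z-b)\,db=u(-a)+u'(-a)(z+a).$$
By Taylor's formula, $h=4aq$ represents $u$. Moreover,
$$\mathbb Eh^2=4a\int q^2\le Ca\Big(u(-a)^2+u'(-a)^2+\int_{-a}^au''^2\Big).$$
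To finish, apply the inequality $v(-a)^2\le2\int_{-a}^{-a+1}(v^2+v'^2)$ to $v=u$ and $v=u'$. ∎

### B.3 Proof of Lemma 9

**Step 1: Band-limited functions are mixtures of ReLUs.** Fourier inversion in polar coordinates gives $F(x)=\mathbb E_wu_w(w\cdot x)$, where
$$u_w(z)=\frac{dv_d}{2(2\pi)^d}\int_{\mathbb R}\hat F(\rho w)|\rho|^{d-1}e^{i\rho z}d\rho$$
is real and smooth. By the one-dimensional Plancherel identity,
$$\mathbb E_w\int_{\mathbb R}(u_w^2+u_w'^2+u_w''^2)=\pi dv_d\,\pi^{-d}\int|\xi|^{d-1}(1+|\xi|^2+|\xi|^4)\,d\nu_F.$$
Apply Lemma 7 to each $u_w$ with $a=\sqrt d$. We obtain $h(w,b)$ such that $F=\mathbb E[h\phi]$ on $I$ and
$$\mathbb Eh^2\le A\int[\xi]^{d+3}d\nu_F,\qquad A:=Cd^{3/2}v_d\pi^{-d}.\tag{10}$$

**Step 2: The spectrum of one ReLU.** Let $\chi_0$ be a product of smooth one-dimensional cutoffs. We take it to have values in $[0,1]$, to equal 1 on $I$, and to be supported in $[-1-1/d,1+1/d]^d$. Its first two derivatives can be bounded by $Cd^C$, and its support has volume at most $e2^d$.

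For a feature $\phi$, put $g=\chi_0\phi$. We claim that for some $D=Cd^C$ and all $\rho>0$,
$$\nu_g(\mathbb R^d)\le D,\qquad\nu_g(|\xi|>\rho)\le D\rho^{-3}.\tag{11}$$
The first bound holds because $|g|\le4\sqrt d$. For the second, write
$$\nabla g=\phi\nabla\chi_0+\chi_0\,w\,\mathbf 1\{w\cdot x>b\}.$$
Both $\phi\nabla\chi_0$ and $\chi_0$ are bounded and Lipschitz, with constants $Cd^C$. Translation by $z$ changes the indicator only on a slab of width at most $|z|$. Integrating along lines parallel to $w$ shows that the integral of $\chi_0^2$ over this slab is at most $|z|\int|\nabla\chi_0|$. Consequently, for all $z$,
$$\int|\xi|^2|e^{i\xi\cdot z}-1|^2d\nu_g=2^{-d}\int|\nabla g(x+z)-\nabla g(x)|^2dx\le Cd^C|z|.$$
Averaging over $z\sim\mathcal N(0,\rho^{-2}\mathrm{Id})$ gives
$$\int|\xi|^2\big(1-e^{-|\xi|^2/(2\rho^2)}\big)d\nu_g\le Cd^C/\rho,$$
which proves (11).

**Step 3: The regularized error of one ReLU.** Let $t=A\rho^{d+3}$ with $\rho\ge1$. Apply (10) to the part of $g$ with frequencies in $B_\rho$. Since $g=\phi$ on $I$, (11) gives
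$$\mathcal E_t(\phi)\le\rho^{-(d+3)}\int\min([\xi],\rho)^{d+3}d\nu_g\le\rho^{-(d+3)}\Big(D+(d+3)D\int_1^\rho y^{d-1}dy\Big)\le4D\rho^{-3}.$$

**Step 4: Counting features.** By Lemma 8 and $\|\phi\|^2\le D$, at most $1+DA$ features reach level $A$. By Lemma 8 and Step 3, passing from level $2^jA$ to level $2^{j+1}A$ takes at most
$$1+4DA\,2^{jd/(d+3)}$$
more features.

Sum over the $j\ge0$ with $2^j<s^{d+3}$. The second terms form a geometric progression with ratio at least $2^{1/4}$. So level $As^{d+3}$ is reached with
$$r\le CDAs^d+Cd\ln(2s).$$
Since $v_d(s/\pi)^d\ge(2s/(\pi\sqrt d))^d\ge2s/(\pi\sqrt d)$, both terms are at most $Cd^Cv_d(s/\pi)^d$. At this level, (10) gives the conclusion. ∎

## Appendix C. Supporting lemmas for lower-bounds

### C.1 A local Gaussian comparison

**Fact 12 (Sudakov–Fernique with equal means; Vitale, 2000; Chatterjee, 2005).** *Let $(X_y)$ and $(Y_y)$ be Gaussian vectors with $\mathbb EX_y=\mathbb EY_y$ and $\mathbb E(X_y-X_z)^2\le\mathbb E(Y_y-Y_z)^2$ for all $y,z$. Then $\mathbb E\max_yX_y\le\mathbb E\max_yY_y$.*

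By monotone convergence, the same holds for continuous Gaussian processes on a compact subset of $\mathbb R^d$.

Let $Z$ and $H$ be as in (7), and put $U_x=\{y\in I:|y-x|\le2M/\Lambda\}$.

**Lemma 13.** *Fix $x\in I$. Suppose that $\Psi:U_x\to\mathbb R^q$ is Lipschitz and that $|\Phi(y)-\Phi(z)|\le|\Psi(y)-\Psi(z)|$ for all $y,z\in U_x$. If $g$ is a standard Gaussian vector in $\mathbb R^q$, then*
$$\mathbb E\big(TZ(x)-H(x)\big)^2\le4M^2\,\mathbb E\big(\|g\cdot\Psi\|_{\rm Lip}/\Lambda-1\big)_+.$$

**Proof.** The difference
$$TZ(x)-H(x)=\sup_{y\in I}\big\{TZ(x)-TZ(y)-\Lambda|x-y|\big\}$$
lies in $[0,2M]$. Points outside $U_x$ give negative values, while $y=x$ gives 0. Also $TZ(x)-TZ(y)\le(Z(x)-Z(y))_+$. Hence
$$TZ(x)-H(x)\le\sup_{y\in U_x}\big\{G\cdot(\Phi(x)-\Phi(y))-\Lambda|x-y|\big\}.$$
By Fact 12, the expectation of the right side is at most
$$\mathbb E\sup_{y\in U_x}\big\{g\cdot(\Psi(x)-\Psi(y))-\Lambda|x-y|\big\}\le\frac{2M}\Lambda\,\mathbb E\big(\|g\cdot\Psi\|_{\rm Lip}-\Lambda\big)_+.$$
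The second moment of a variable in $[0,2M]$ is at most $2M$ times its mean. ∎

### C.2 Proof of Lemma 11

Each $Z(x)$ is a standard Gaussian. We can therefore fix $M\ge1$, depending only on $\zeta$, so that $\mathbb E\|Z-TZ\|\le\zeta/2$. It remains to bound $\mathbb E\|TZ-H\|^2$.

**The periodic family.** The lattice ball is invariant under sign changes and permutations of coordinates. Thus
$$|\Phi(y)-\Phi(z)|^2=\frac2{Q_\kappa}\sum_{|K|\le\kappa}\big(1-\cos(\pi K\cdot(y-z))\big)\le\frac{\pi^2\kappa^2}d|y-z|^2.$$
Lemma 13 with $\Psi(y)=\Lambda y/\sqrt d$ gives
$$\mathbb E\|TZ-H\|^2\le4M^2\,\mathbb E\big(|g|/\sqrt d-1\big)_+\le4M^2\sqrt{2/d}.\tag{12}$$

**The block family.** Assume $n\ge16$, and put $\alpha=n^{-1/4}\le1/2$. Draw $x\sim\mu$ and write $\rho_j=|s_j(x)|$.

Since $|\sin(\pi t/2)|\ge|t|$ on $[-1,1]$, for every $t>0$ we have
$$\Pr[\rho_j\le t\sqrt n]\le2^{-n}v_n(t\sqrt n)^n\le(3t)^n.$$
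It follows that
$$\mathbb E\rho_j^{-4}\le Cn^{-2},\qquad\mathbb E\rho_j^{-2}\le Cn^{-1}.\tag{13}$$

Call $x$ *good* if $\rho_j\ge2M/(\alpha\sqrt m)$ for every $j$. By Markov's inequality and a union bound,
$$\Pr[x\text{ is not good}]\le m\cdot\frac{4M^2}{\alpha^2m}\cdot\frac Cn\le CM^2n^{-1/2}.\tag{14}$$

Fix a good $x$. The map $s_j$ is $(\pi/2)$-Lipschitz, so on $U_x$ it stays within $2M/\sqrt m$ of $s_j(x)$. In particular, $|s_j|\ge(1-\alpha)\rho_j$ on $U_x$. We use two elementary inequalities:
$$1-\prod_jc_j\le\sum_j(1-c_j)\ \text{ for }c_j\in[-1,1],\qquad\Big|\frac a{|a|}-\frac b{|b|}\Big|^2\le\frac{|a-b|^2}{|a||b|}.$$
With $c_j=u_j(y)\cdot u_j(z)$, they give, for $y,z\in U_x$,
$$|\Phi(y)-\Phi(z)|^2\le\sum_j|u_j(y)-u_j(z)|^2\le\sum_j\frac{|s_j(y)-s_j(z)|^2}{(1-\alpha)^2\rho_j^2}.$$
So Lemma 13 applies with $\Psi(y)=\big(s_j(y)/((1-\alpha)\rho_j)\big)_{j\le m}$.

For $i\in A_j$,
$$\partial_i(g\cdot\Psi)(y)=\frac\pi{2(1-\alpha)}\cdot\frac{g_i\cos(\pi y_i/2)}{\rho_j}.$$
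The set $U_x$ is convex, and on it the vector $(\cos(\pi y_i/2))_i$ stays within Euclidean distance $2M/\sqrt m$ of its value at $x$. Therefore
$$\frac{\|g\cdot\Psi\|_{\rm Lip}}\Lambda\le\frac{X+Y}{1-\alpha}\le1+2\big(|X^2-1|+Y+\alpha\big),$$
where $X,Y\ge0$ are defined by
$$X^2=\frac1m\sum_{j=1}^m\rho_j^{-2}\sum_{i\in A_j}g_i^2\cos^2(\pi x_i/2),\qquad Y=\frac{2M}m\max_j\max_{i\in A_j}\frac{|g_i|}{\rho_j}.$$

We bound these terms on average over $g$ and over all $x\sim\mu$. The variables
$$\Xi_i=g_i^2\cos^2(\pi x_i/2)-\sin^2(\pi x_i/2)$$
are independent, with mean zero and bounded variance. Moreover,
$$X^2-1=\frac1m\sum_j\rho_j^{-2}\sum_{i\in A_j}\Xi_i.$$
Cauchy–Schwarz and (13) give $\mathbb E|X^2-1|\le Cn^{-1/2}$. Bounding the maximum in $Y^4$ by a sum gives
$$\mathbb EY^4\le(2M/m)^4\cdot3mn\cdot Cn^{-2}\le CM^4/n.$$

Apply Lemma 13 at good points. At the other points, use $(TZ-H)^2\le4M^2$ and (14). Together these give
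$$\mathbb E\|TZ-H\|^2\le CM^4n^{-1/4},\tag{15}$$
uniformly in $m$.

For $n_0$ large enough in terms of $\zeta$, both (12) and (15) are at most $\zeta^2/4$. Hence $\mathbb E\|Z-H\|\le\zeta$. ∎
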